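\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{The Exact Cost of Stragglers in Layer-wise Federated Learning:
Attaining the Optimal Constant by Gradient Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Federated Learning (FL) with layer-wise partial model training, a slow
device stops back-propagation early and reports only its deep layers. For
strongly convex losses, Wu, Wang and Narayana gave an $\mathcal O(1/T)$
bound for their method FedPMT, with a constant that depends on a gradient
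bound, on data heterogeneity and on an unquantified information-loss
factor. In this paper, we determine the best possible constant. Under
local regularity conditions, the local minimax error after $T$ rounds is
$(\cV^*+o(1))/T$, where $\cV^*$ charges each stage of back-propagation
only for the gradient noise that the deeper layers leave unexplained. The
constant is attained by Federated Layer-wise Gradient Completion (FedLGC),
in which the server learns online to predict missing layers from reported
ones. Devices compute no more than in FedPMT. The matching lower bound
holds for every algorithm that queries truncated stochastic gradients,
including algorithms with local steps. We also show that the layer-wise
averaging used by FedPMT can miss $\cV^*$ by a factor proportional to the
condition number, and can be worse than discarding the stragglers.
\end{abstract}

\section{Introduction}
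Federated Learning (FL) fits one model to data held by many devices, which
exchange updates with a server over a sequence of rounds \cite{fedavg}.
The devices differ in speed, and a synchronous round lasts as long as its
slowest participant. Layer-wise partial model training shortens the round
by letting a slow device stop its backward pass early. Such a device
obtains the gradient of the deep layers and omits the shallow ones.

Wu, Wang and Narayana \cite{fedpmt} proposed this scheme under the name
FedPMT. Their server averages each layer over the devices that reached it.
For $\mu$-strongly convex and $L$-smooth losses, their main theorem states
\begin{equation}\label{eq:source}
\E[F(\w^T)-F^*]\le\frac1{T+\lambda}\Big(\frac{(\lambda+1)\Gamma_1}2
+\frac{2\tilde\Delta}{\mu^2}\Big),\qquad
\tilde\Delta=\frac{8(\tau-1)^2G^2
+2L(|\mathcal I|\psi+|\mathcal S|+\varepsilon)\Lambda+2\delta^2\psi}
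{\varepsilon^2}.
\end{equation}
Here $\tau$ is the number of local steps, $G$ bounds the gradients,
$\delta^2$ is their variance, $\Lambda$ measures data heterogeneity,
$\Gamma_1$ is the initial squared distance and $\lambda$ is a step-size
offset. The numbers $|\mathcal S|$, $|\mathcal I|$ and $\psi$ describe the
participants and their depths. The factor $\varepsilon\in[0,1]$ stands for
the information lost by truncation, and its value is not determined.

Since $1/T$ is already the rate with full gradients, the leading cost of
truncation lies entirely in the constant. We therefore ask: \emph{how much
information does a truncated backward pass lose, and how should the server
aggregate in order to lose no more?} The answer rests on the fact that all
layers of a gradient come from the same mini-batch. The layers that a
straggler reports carry information about those it omits, and layer-wise
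averaging does not use it.

Our contributions are the following.
\begin{itemize}
\item We propose Federated Layer-wise Gradient Completion (FedLGC), which
adds one online regression step at the server. Under strong convexity,
smoothness and bounded variance alone, it has an $\mathcal O(1/T)$ bound
without $G$ or $\varepsilon$, in which $\Lambda$ enters only at order
$T^{-2}$ (Theorem~\ref{thm:finite}).
\item Our main result identifies the optimal coefficient $\cV^*$ of $1/T$
for each regular problem instance. FedLGC attains it without knowing the
Hessian or the noise distribution, and no algorithm improves on it in any
neighborhood of the instance (Theorem~\ref{thm:main}). A variant handles
unknown and temporally dependent device availability
(Corollary~\ref{cor:block}).
\item We show that the gain over FedPMT is unbounded. On a two-layer
quadratic with condition number $\kappa$, FedPMT loses a factor of order
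$\kappa$ for every choice of step sizes and iterate averaging
(Section~\ref{sec:num}).
\end{itemize}

\section{Related Work}
Three lines of work bear on our question. Table~\ref{tab:rw} lists the
closest guarantees.

\textbf{Partial Model Training}: Lang \emph{et al.} \cite{salf} analyze
layer-wise averaging when depths are independent and uniformly
distributed. Their $\mathcal O(1/T)$ constant contains a gradient bound
and the heterogeneity gap. Deadlines and batch sizes for this scheme are
optimized in \cite{adel}. Dabaja and El-Azouzi \cite{fedplt} assign parts
of each layer to devices and prove convergence under an alignment
assumption on masked gradients. Deng \emph{et al.} \cite{deng} also mask
the forward pass, and their bounds contain a residual error. These works
do not identify an optimal constant.

\textbf{Efficient Stochastic Approximation}: With full gradients, iterate
averaging \cite{pj,bm} attains the local minimax bound of Duchi and Ruan
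\cite{dr}. Cutler \emph{et al.} \cite{cdd} extend this theory to
decision-dependent distributions, Jiang and Pananjady \cite{jp} study its
finite-sample form, and Li \emph{et al.} \cite{li} prove asymptotic
normality of averaged local SGD. We use the averaging decomposition of
\cite{pj}, the idea of tilting the noise law as in \cite{dr,cdd}, and the
van Trees argument \cite{gl}.

\textbf{Missing Data and Control Variates}: Truncated gradients form a
monotone missing-data pattern. For estimating the mean of a fixed
distribution under such a pattern, the efficient estimator and its
covariance are due to Robins, Rotnitzky and Zhao \cite{rrz}; see also
\cite{tsiatis}. Our matrix $V$ in \eqref{eq:V} is that covariance for the
gradients at the optimum. Related gradient estimators appear in
\cite{sdrg,ppisvrg,ciosek}. Predicting gradients goes back to
\cite{dni}, training a control variate on the squared norm of the
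estimator is used in \cite{relax}, and our constant predictors play the
role of the memories in \cite{scaffold,sega}. The regression step is
least mean squares with shrinkage \cite{clw,ksw}.

We add two things to these works. First, one recursion attains $V$ while
the model and the predictors are learned together, with a dimension-free
remainder against each fixed predictor. Second, $V$ remains a lower bound
for an optimizer that chooses where to query, although truncated gradients
far from the optimum may be much more informative than those near it.

\begin{table}[t]
\centering
\caption{Guarantees for strongly convex federated learning}
\label{tab:rw}
\begin{tabular}{lccc}
\hline
Method & Truncated back-propagation & Gradient bound & Coefficient of $1/T$\\
\hline
Averaged local SGD \cite{li} & No & Not needed & Asymptotic covariance\\
FedPMT \cite{fedpmt} & Yes & Needed & Upper bound with $G,\Lambda,\varepsilon$\\
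SALF \cite{salf} & Yes & Needed & Upper bound with $G,\Lambda$\\
FedLGC (this paper) & Yes & Not needed & $\cV^*$, with matching lower bound\\
\hline
\end{tabular}
\end{table}

\section{Preliminary}
\subsection{Federated Learning}
There are $K$ devices with losses $F_k:\mathbb R^d\to\mathbb R$ and weights
$a_k>0$ that sum to one. The objective $F=\sum_ka_kF_k$ has minimizer
$\w^*$ and minimum $F^*$. A fresh mini-batch on device $k$ at the model
$\w$ gives a gradient $g\sim Q_{k,\w}$ with mean $\nabla F_k(\w)$, where
$Q_{k,\w}$ is measurable in $\w$. We call $(F_k,Q_k)_{k\le K}$ an
\emph{instance}. The initial model $\w^1$ is fixed, and we write
$\Gamma_1=\|\w^1-\w^*\|^2$, $\Lambda=F^*-\sum_ka_k\min F_k$ and
$\|x\|_A^2=x^\top Ax$.

\subsection{System Heterogeneity}
The model has $M$ layers of sizes $d_1,\dots,d_M$, and back-propagation
starts at layer $M$. Let $P_c$ be the projection that sets the first $c$
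layers to zero, so $P_0=I$ and $P_M=0$. The projection onto layer $l$ is
$\Pi_l=P_{l-1}-P_l$.

In round $t$, device $k$ has a \emph{cut} $c_k^t\in\{0,\dots,M\}$. It
processes $\tau$ mini-batches and obtains $P_{c_k^t}g$ from each. Cut $0$
is a full backward pass, and cut $M$ means that the device is absent. The
cut vectors are drawn independently of the mini-batches. Except in
Corollary~\ref{cor:block}, they are i.i.d.\ over rounds with a known law.
Cuts of different devices may be dependent and may have different laws.
Define
\[
p_{k,l}=\Pr(c_k^t<l),\qquad
\pi_{k,l}^t=\frac{\mathbf 1\{c_k^t<l\}}{p_{k,l}}\quad(1\le l\le M+1),
\qquad p=\min_kp_{k,1}.
\]
Thus $\E\pi^t_{k,l}=1$ and $\pi^t_{k,M+1}=1$. We assume $p>0$, which is
necessary for convergence. Indeed, if device $k$ never reaches layer $1$,
adding a linear function of that layer to $F_k$ moves $\w^*$ and changes
no report.

The fixed depth proportions of \cite{fedpmt} are modeled by the
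\emph{uniform scheme}. There $a_k=1/K$, the devices are randomly ordered
in each round, and the first $n_l$ of them reach layer $l$, where
$1\le n_1\le\dots\le n_M\le K$. Hence $p_{k,l}=n_l/K$.

An \emph{admissible algorithm} makes $\tau$ queries for each pair $(t,k)$
with $t\le T$. A query at $\w$ returns $P_{c_k^t}g$ for a fresh
$g\sim Q_{k,\w}$. The query points and the output $\hat\w$ may depend on
all the cuts, on all earlier answers from all devices, and on a random
seed. This class contains FedPMT with its local steps, as well as methods
with momentum, control variates or unlimited communication.

\section{Partial Model Training with Gradient Completion}
\subsection{System Model}
Fix a feature map $\phi=(1,\phi_0)/\sqrt2$, where $\phi_0$ maps
$\mathbb R^d$ continuously into the unit ball of a separable Hilbert
space. We call $\phi$ \emph{universal} if the functions
$x\mapsto\langle v,\phi(x)\rangle$ are dense in $L^2(Q)$ for every
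probability measure $Q$. The feature map of the kernel $e^{-\|x-x'\|^2}$
is an example: if $h$ is orthogonal to all translates of the Gaussian,
then the measure $h\,dQ$ has zero Fourier transform, so $h=0$.

In round $t$, each device evaluates its $\tau$ gradients $g^t_{k,j}$ at
the broadcast model $\w^t$, down to its cut. The server forms
\begin{equation}\label{eq:stats}
y^t=\sum_{k}\frac{a_k}\tau\sum_{j=1}^\tau\sum_{l=1}^M
\pi_{k,l}^t\Pi_lg_{k,j}^t,\qquad
\Phi_{k,l}^t=p\sqrt{\frac{a_k}2}\,(\pi_{k,l}^t-\pi_{k,l+1}^t)\,
\frac1\tau\sum_{j=1}^\tau\phi(P_lg_{k,j}^t),
\end{equation}
and stacks the blocks $\Phi^t_{k,l}$, $k\le K$, $l\le M$, into a vector
$\Phi^t$. Both statistics use only reported layers, because the
coefficient in $\Phi^t_{k,l}$ vanishes unless $c_k^t\le l$. In the uniform
scheme, $y^t$ is the layer-wise average of FedPMT.

The vector $\Phi^t$ has mean zero, so subtracting a linear function of it
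from $y^t$ creates no bias. FedLGC regresses $y^t$ on $\Phi^t$ and
descends along the residual, as shown in Algorithm~\ref{alg}. The
coefficient $\Theta$ is a linear map into $\mathbb R^d$. We write
$\|\Theta\|$ for its Frobenius norm and $\|\Theta\|_A=\|A^{1/2}\Theta\|$.

\begin{algorithm}[t]
\caption{Federated Layer-wise Gradient Completion (FedLGC)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\w^1$, step sizes $\eta_t$, regression step
$\gamma$, shrinkage $\alpha$. Set $\Theta^1=0$.
\FOR{$t=1,\dots,T$}
\STATE \underline{Device $k$:} report $P_{c_k^t}g^t_{k,j}$,
$j=1,\dots,\tau$, evaluated at $\w^t$
\STATE \underline{Server:} form $y^t,\Phi^t$ by \eqref{eq:stats} and set
$u^t=y^t-\Theta^t\Phi^t$
\STATE \underline{Server:} $\w^{t+1}=\w^t-\eta_tu^t$ and
$\Theta^{t+1}=(1-\alpha)\big(\Theta^t+\gamma u^t(\Phi^t)^\top\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Devices perform the same forward and backward passes as in FedPMT. They
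upload $\tau$ truncated gradients. Pooling the mini-batches into one
restores the uplink of FedPMT, and all results then apply with $\tau=1$
and the pooled noise law. With kernel features, the server represents
$\Theta^t$ exactly by storing past reports.

\subsection{Convergence Analysis}
Each result below states which of the following assumptions it uses.

\begin{ass}\label{a1}
\textbf{Strong convexity and smoothness.} Each $F_k$ is $\mu$-strongly
convex and $L$-smooth.
\end{ass}
\begin{ass}\label{a2}
\textbf{Bounded variance.} For all $k$ and $\w$, a gradient
$g\sim Q_{k,\w}$ satisfies $\E\|g-\nabla F_k(\w)\|^2\le\delta_k^2$.
\end{ass}
\begin{ass}\label{a3}
\textbf{Higher-order regularity.} For all $k$ and $\w$,
$\E\|g-\nabla F_k(\w)\|^4\le\bar\delta^4$. The Hessian $\nabla^2F$ is
$\rho$-Lipschitz on the ball of radius $r_0>0$ around $\w^*$.
\end{ass}
\begin{ass}\label{a4}
\textbf{Continuity at the optimum.} $Q_{k,\w}\to Q_{k,\w^*}$ weakly as
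$\w\to\w^*$.
\end{ass}

For $g\sim Q_{k,\w}$, let $R_{k,l}(\w)=\E\Cov(g\mid P_lg)$. This is the
noise that remains unexplained once the layers after $l$ are known. Put
$R_{k,l}=R_{k,l}(\w^*)$. Then $R_{k,0}=0$, and $R_{k,M}=\Sigma_k$ is the
gradient covariance at $\w^*$. The last assumption is used only for the
lower bound.

\begin{ass}\label{a5}
\textbf{Regular noise.} Each $\Sigma_k$ is nonsingular, and each
$R_{k,l}(\cdot)$ is continuous at $\w^*$.
\end{ass}

The continuity requirements hold for additive noise with any fixed law.
They also hold for finite datasets with smooth sample losses, provided
that distinct mini-batches have distinct last-layer gradients at $\w^*$.
We use neither a gradient bound nor Proposition~1 of
\cite{fedpmt}.\footnote{That proposition, which introduces $\varepsilon$,
can fail for every $\varepsilon>0$. Take $F_k=\frac12\|\w\|^2$ with two
scalar layers and $\w=(1,0)$. The last-layer gradient is zero, while the
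asserted lower bound on its inner product with $\w-\w^*$ is positive.}

With $H=\nabla^2F(\w^*)$, define
\begin{equation}\label{eq:V}
V=\frac1\tau\sum_{k=1}^K\sum_{l=1}^M\frac{a_k^2}{p_{k,l}}
(R_{k,l}-R_{k,l-1}),\qquad \cV^*=\frac12\tr(H^{-1}V).
\end{equation}
Let $y(\w)$ and $\Phi(\w)$ be the statistics \eqref{eq:stats} of one round
run at $\w$, and set
$\cV(\Theta,\w)=\frac12\E\|y(\w)-\Theta\Phi(\w)\|_{H^{-1}}^2$.

\begin{prop}\label{prop}
We have $\E y(\w)=\nabla F(\w)$, $\E\Phi(\w)=0$ and $\|\Phi(\w)\|\le1$.
If Assumptions \ref{a1}--\ref{a3} hold and $\phi$ is universal, then
$\inf_\Theta\cV(\Theta,\w^*)\le\cV^*$.
\end{prop}
\begin{proof}
The two means follow from $\E\pi_{k,l}=1$ and the independence of cuts and
mini-batches. As $l$ increases, $\pi_{k,l}$ jumps at most once from $0$ to
a value at most $1/p$, and then decreases to $1$. Hence
$\sum_l(\pi_{k,l}-\pi_{k,l+1})^2\le2/p^2$, which gives $\|\Phi\|\le1$.

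Associate with each block of $\Theta$ the predictor
$h_{k,l}=p\,\Theta_{k,l}\phi/\sqrt{2a_k}$. Summation by parts gives
\begin{equation}\label{eq:psi}
y-\Theta\Phi=\sum_k\frac{a_k}\tau\sum_j\Psi_k(c_k,g_{k,j}),\qquad
\Psi_k(c_k,g)=g+\sum_{l=1}^M(\pi_{k,l}-\pi_{k,l+1})
\big(g-P_lg-h_{k,l}(P_lg)\big).
\end{equation}
Let $g\sim Q_{k,\w^*}$ and
$D_{k,l}=\E[g\mid P_{l-1}g]-\E[g\mid P_lg]$. These vectors are martingale
differences in decreasing order of $l$. They are therefore centered and
uncorrelated, with $\Cov(D_{k,l})=R_{k,l}-R_{k,l-1}$. For the ideal
predictors $h_{k,l}(P_lg)=\E[g\mid P_lg]-P_lg$, the last factor in
\eqref{eq:psi} is $\sum_{i\le l}D_{k,i}$, and so
\[
\Psi_k=\nabla F_k(\w^*)+\sum_l\pi_{k,l}D_{k,l}.
\]
The first terms cancel in \eqref{eq:psi}, since $\nabla F(\w^*)=0$. Given
the cuts, the remaining terms are centered and independent across $(k,j)$.
As $\E\pi_{k,l}^2=1/p_{k,l}$, their weighted sum has second-moment matrix
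$V$. Universality lets us approximate the ideal predictors in $L^2$, which
proves the claim.
\end{proof}

\begin{lemma}\label{lem:lms}
\textbf{(Regression inequality).} Let $0<\gamma\le1/2$,
$0\le\alpha\le1/2$ and $A\succ0$. Fix any $\Theta$ and put
$v^t=y^t-\Theta\Phi^t$. On every sample path,
\begin{equation}\label{eq:lms1}
\|\Theta^{t+1}-\Theta\|_A^2\le(1-\alpha)\Big[\|\Theta^t-\Theta\|_A^2
+\gamma\|v^t\|_A^2-\gamma(1-\gamma)\|u^t\|_A^2\Big]+\alpha\|\Theta\|_A^2,
\end{equation}
and consequently
\begin{equation}\label{eq:lms2}
(1-\gamma)\sum_{t\le T}\|u^t\|_A^2\le\sum_{t\le T}\|v^t\|_A^2
+\frac{1+2\alpha T}\gamma\|\Theta\|_A^2 .
\end{equation}
\end{lemma}

The sharp results use the following parameters and output:
\begin{equation}\label{eq:sched}
\eta_t=\eta=T^{-2/3},\quad\gamma=T^{-1/4},\quad\alpha=T^{-1/2},\quad
T_0=\lceil T^{5/6}\rceil,\quad
\bar\w=\frac1{T-T_0}\sum_{t=T_0+1}^T\w^t.
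\end{equation}
The letter $C$ denotes constants that depend only on
$\mu,L,\bar\delta,\rho,r_0,p$ and on upper bounds for $\Lambda$ and
$\Gamma_1$. In particular, they have no further dependence on
$d,K,M,\tau$ or $\phi$.

\begin{lemma}\label{lem:four}
\textbf{(Fourth moments).} Under Assumptions \ref{a1}--\ref{a3} and
\eqref{eq:sched}, for $T\ge C$, the quantity
$(\E\|\w^t-\w^*\|^4)^{1/2}$ is at most $C$ for $t\le T_0$ and at most
$CT^{-2/3}$ for $T_0<t\le T+1$.
\end{lemma}

The lemmas are proved in Appendices \ref{app:lms} and \ref{app:four}. To
state the finite-time bounds, let $\chi\le1/p$ be an almost sure upper
bound on $\max_l\sum_ka_k\pi_{k,l}$, and let
\[
\sigma^2=\sup_\w\frac1\tau\sum_{k,l}\frac{a_k^2}{p_{k,l}}\,
\E_{g\sim Q_{k,\w}}\|\Pi_l(g-\nabla F_k(\w))\|^2 .
\]
In the uniform scheme, $\chi=1$ and $\sigma^2\le\delta^2/(\tau n_1)$, where
$\delta^2=\frac1K\sum_k\delta_k^2$.

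\begin{theorem}\label{thm:finite}
The following bounds hold for every feature map $\phi$.

(a) Under Assumptions \ref{a1} and \ref{a2}, take $\gamma=1/2$,
$\alpha=0$, $\lambda=8\chi L/\mu$ and $\eta_t=\frac2{\mu(t+\lambda)}$. Let
$\check\w$ be the average of $\w^1,\dots,\w^T$ with weights proportional
to $t+\lambda$. For all $T\ge1$,
\[
\E[F(\w^{T+1})-F^*]\le\frac{2L\,\Omega_T}{\mu^2(T+\lambda)^2},\qquad
\E[F(\check\w)-F^*]\le\frac{4\,\Omega_T}{\mu T(T+2\lambda)},
\]
where $\Omega_T=2\sigma^2T+16\chi^2L^2\Gamma_1
+L\Lambda\min\{4\chi T,\,32M/p^2\}$.

(b) Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:sched}, for all
$T\ge C$ and every $\Theta$,
\[
\E[F(\bar\w)-F^*]\le\frac1T\sup_{\|\w-\w^*\|\le T^{-1/4}}\cV(\Theta,\w)
+\frac{C(1+\|\Theta\|^2)}{T^{7/6}} .
\]
\end{theorem}

No lower bound can hold at a single instance, since an algorithm may
simply output its minimizer. We therefore use neighborhoods. For
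$0<\nu<\min\{1,\mu/2\}$, let $\cN_\nu$ be the set of instances
$(F_k',Q_k')$ such that
\begin{itemize}
\item $F_k'-F_k$ is $C^3$, and its derivatives of orders one to three have
norm at most $\nu$ everywhere;
\item each $Q'_{k,\w}$ has a density with values in $[1-\nu,1+\nu]$ with
respect to $Q_{k,\w}$.
\end{itemize}
For an algorithm $\mathcal A$ with output $\hat\w$, put
$\mathcal R_{T,\nu}(\mathcal A)=\sup_{\cN_\nu}\E[F'(\hat\w)-\min F']$,
where $\mathcal A$ is run on the primed instance.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a4} hold.

(i) FedLGC with a universal feature map and \eqref{eq:sched} satisfies
\[
\lim_{\nu\to0}\ \limsup_{T\to\infty}\
T\,\mathcal R_{T,\nu}(\mathrm{FedLGC})\le\cV^*.
\]
In particular, $\E[F(\bar\w)-F^*]\le(\cV^*+o(1))/T$.

(ii) If Assumption \ref{a5} also holds, then for every $\nu$,
\[
\liminf_{T\to\infty}\ \inf_{\mathcal A\ \mathrm{admissible}}\
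T\,\mathcal R_{T,\nu}(\mathcal A)\ge\cV^*.
\]
\end{theorem}

The cuts need not be random, and their frequencies need not be known.

\begin{cor}\label{cor:block}
Let the cuts be a fixed sequence. Divide the first $T$ rounds into
complete blocks of length $\lceil T^{1/8}\rceil$, and let $\hat p_{k,l}^i$
be the fraction of rounds in block $i$ with $c_k^t<l$. Suppose that
$\max_i|\hat p^i_{k,l}-p_{k,l}|\to0$ as $T\to\infty$, for some numbers
$p_{k,l}>0$. Then Theorem~\ref{thm:main} holds with FedLGC replaced by a
block version that does not use the $p_{k,l}$.
\end{cor}

The hypothesis covers periodic schedules in which every device sometimes
reaches layer $1$. By exponential concentration and the Borel--Cantelli
lemma, it also covers almost every path of an irreducible finite Markov
chain with that property. The proofs are in Appendices
\ref{app:finite}--\ref{app:block}. We draw four conclusions.

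1) \emph{Comparison with \eqref{eq:source}.} In the uniform scheme, the
leading term for $\check\w$ is at most $8\delta^2/(\mu\tau n_1T)$. It
decreases with the local work and with the number of devices, whereas
$\tilde\Delta$ increases with both. Theorem~\ref{thm:main} then replaces
this worst-case coefficient by the exact one.

2) \emph{The cost of stragglers.} The increments $R_{k,l}-R_{k,l-1}$ are
positive semidefinite and sum to $\Sigma_k$. Hence
\[
\frac1\tau\sum_k\frac{a_k^2}{p_{k,M}}\Sigma_k\ \preceq\ V\ \preceq\
\frac1\tau\sum_k\frac{a_k^2}{p_{k,1}}\Sigma_k .
\]
The right side is the value of $V$ when partial reports are discarded. The
left side is its value when every participant completes the backward
pass. If the last-layer gradient at $\w^*$ determines the whole gradient,
then $R_{k,l}=0$ for $l<M$ and the left side is attained. In that case
truncation costs nothing at order $1/T$.

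3) \emph{A count of parameters.} Consider the uniform scheme, and suppose
that $\frac1K\sum_k\Sigma_k\preceq\varsigma^2H$, as in a well-specified
likelihood model. Then
\begin{equation}\label{eq:count}
\cV^*\le\frac{\varsigma^2}{2\tau}\sum_{l=1}^M\frac{d_l}{n_l},
\end{equation}
whatever the condition number. To see this, put
$\bar R_l=\frac1K\sum_kR_{k,l}$ and $1/n_{M+1}=0$, so that
$\tau V=\sum_l(1/n_l-1/n_{l+1})\bar R_l$. We have
$\bar R_l\preceq\varsigma^2H$, and $\bar R_l$ has rank at most
$d_1+\dots+d_l$. Thus
$\tr(H^{-1}\bar R_l)\le\varsigma^2(d_1+\dots+d_l)$, and summation by parts
gives \eqref{eq:count}.

4) \emph{Scope.} Theorem~\ref{thm:main} is asymptotic. A good predictor may
need a large $\|\Theta\|$, and Theorem~\ref{thm:finite}(b) shows how this
delays the limit. The server must see individual reports. The lower bound
concerns gradients of fresh mini-batches, so it does not cover methods
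that use loss values or revisit identified samples.

\section{Numerical Results}\label{sec:num}
We evaluate the constants in closed form on a small example. Take the
uniform scheme with two scalar layers, $\tau=1$ and $n_1<n_2$. All devices
have
\[
F_k(\w)=\tfrac12\w^\top H\w-\theta^\top\w,\qquad
H=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad
Q_{k,\w}=N(H\w-\theta,H).
\]
Here $0\le\beta<1$, the condition number is $\kappa=(1+\beta)/(1-\beta)$,
and the unknown $\theta$ ranges over a closed ball of positive radius.

Since $R_{k,1}=\operatorname{diag}(1-\beta^2,0)$ and $R_{k,2}=H$, we get
$\cV^*=\frac12(1/n_1+1/n_2)$. FedLGC attains this value uniformly over the
ball. Indeed, $\cV(\Theta,\w)$ is jointly continuous in $(\theta,\w)$, so
by compactness finitely many $\Theta$ suffice in
Theorem~\ref{thm:finite}(b) for any given tolerance.

Now consider any method whose queries and output depend only on the
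layer-wise averages $y^t$. This includes FedPMT with arbitrary step sizes
and iterate averaging. The vectors $H\w^t-y^t$ are i.i.d.\ Gaussian with
mean $\theta$ and covariance
\[
V^{\rm avg}=\begin{pmatrix}1/n_1&\beta/n_2\\ \beta/n_2&1/n_2\end{pmatrix},
\]
and the excess loss is $\frac12\|H\hat\w-\theta\|^2_{H^{-1}}$. The method
is thus estimating a Gaussian mean from $T$ samples. By the van Trees
inequality \cite{gl}, its worst-case error over the ball is at least
$(\cV^{\rm avg}-o(1))/T$, where
\[
\cV^{\rm avg}=\tfrac12\tr(H^{-1}V^{\rm avg})
=\cV^*+\frac{(\kappa-1)^2}{8\kappa}\Big(\frac1{n_1}-\frac1{n_2}\Big).
\]
So $\cV^{\rm avg}/\cV^*$ grows linearly in $\kappa$. Discarding the
stragglers gives the constant $1/n_1$, which is smaller than
$\cV^{\rm avg}$ for large $\kappa$; see Table~\ref{tab:num}. The reason is
that a full gradient has little noise in the flat direction of $H$.
Averaging the two layers over different sets of devices destroys this
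cancellation.

\begin{table}[h]
\centering
\caption{Best coefficient of $1/T$ for $n_1=2$ and $n_2=10$}
\label{tab:num}
\begin{tabular}{lcccc}
\hline
 & $\kappa=1$ & $\kappa=10$ & $\kappa=100$ & $\kappa=1000$\\
\hline
Layer-wise averaging & 0.30 & 0.705 & 5.20 & 50.2\\
Discarding stragglers & 0.50 & 0.50 & 0.50 & 0.50\\
FedLGC & 0.30 & 0.30 & 0.30 & 0.30\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have determined the optimal coefficient of $1/T$ for strongly convex FL
with truncated back-propagation. It depends on how often each device
reaches each layer and on how much new information that layer reveals.
FedLGC attains it through an online regression at the server, and no
admissible algorithm does better locally. Layer-wise averaging can be
worse by a factor proportional to the condition number. We leave open
whether the same constant can be attained under secure aggregation.

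\appendices
\section{Proof of Lemma \ref{lem:lms}}\label{app:lms}
Let $\tilde\Theta=\Theta^t+\gamma u^t(\Phi^t)^\top$. Since
$(\Theta^t-\Theta)\Phi^t=v^t-u^t$ and $\|\Phi^t\|\le1$,
\[
\|\tilde\Theta-\Theta\|_A^2\le\|\Theta^t-\Theta\|_A^2
+2\gamma\langle u^t,v^t-u^t\rangle_A+\gamma^2\|u^t\|_A^2 .
\]
We have $2\langle u,v-u\rangle_A\le\|v\|_A^2-\|u\|_A^2$, so the right side
is at most the bracket in \eqref{eq:lms1}. Next,
$\Theta^{t+1}-\Theta=(1-\alpha)(\tilde\Theta-\Theta)+\alpha(-\Theta)$, and
convexity of the squared norm gives \eqref{eq:lms1}. Divide
\eqref{eq:lms1} by $1-\alpha$ and bound the new left side below by
$\|\Theta^{t+1}-\Theta\|_A^2$. Summing over $t$, with $\Theta^1=0$ and
$\alpha/(1-\alpha)\le2\alpha$, gives \eqref{eq:lms2}.

\section{Proof of Lemma \ref{lem:four}}\label{app:four}
From now on, $e_t=\w^t-\w^*$, $\zeta_t=u^t-\nabla F(\w^t)$ and
$|X|_2=(\E X^2)^{1/2}$. Let $\E_t$ denote expectation given the rounds
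before $t$. We have
\begin{equation}\label{eq:P}
\E_ty^t=\nabla F(\w^t),\quad\E_t\Phi^t=0,\quad\|\Phi^t\|\le1,\quad
(\E_t\|y^t\|^4)^{1/4}\le C(1+\|e_t\|).
\end{equation}
The first three statements come from Proposition~\ref{prop}. The last
follows from $\|y^t\|\le\frac1{p\tau}\sum_{k,j}a_k\|g^t_{k,j}\|$,
Assumption~\ref{a3} and
$\sum_ka_k\|\nabla F_k(\w^t)\|\le\sqrt{2L\Lambda}+L\|e_t\|$. Thus
$(\zeta_t)$ is a martingale difference sequence. By induction, $e_t$,
$u^t$ and $\Theta^t$ have finite fourth moments.

Take $T$ large enough that $\gamma\le1/2$ and $\mu\eta\le\alpha\le1/2$.
Put $b=(1-\mu\eta)^{-1}\le2$. Strong convexity gives
\[
b^t\|e_{t+1}\|^2\le b^{t-1}\|e_t\|^2+\eta^2b^t\|u^t\|^2
-2\eta b^t\langle e_t,\zeta_t\rangle .
\]
Define
\[
X_n=\max_{0\le t\le n}b^t\|e_{t+1}\|^2,\qquad
U_n=\eta^2\sum_{t\le n}b^t\|u^t\|^2,\qquad
W_n=\eta\sum_{t\le n}b^t\langle e_t,\zeta_t\rangle .
\]
Then $X_n\le\Gamma_1+U_n+2\max_{t\le n}|W_t|$. We have
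$\E_t\langle e_t,\zeta_t\rangle^2\le\|e_t\|^2\E_t\|u^t\|^2$, and
$b^t\|e_t\|^2\le2X_n$ for $t\le n$. Hence
$\E W_n^2\le2\E[X_nU_n]\le2|X_n|_2|U_n|_2$. Doob's inequality now yields
\[
|X_n|_2\le\Gamma_1+|U_n|_2+4\sqrt{2|X_n|_2|U_n|_2}
\le\Gamma_1+17|U_n|_2+\tfrac12|X_n|_2,
\]
so $|X_n|_2\le2\Gamma_1+34|U_n|_2$.

Apply \eqref{eq:lms1} with $\Theta=0$ and $A=I$. Its bracket is
nonnegative and $1-\alpha\le1/b$, so
\[
b^t\|\Theta^{t+1}\|^2\le b^{t-1}\big(\|\Theta^t\|^2+\gamma\|y^t\|^2
-\tfrac\gamma2\|u^t\|^2\big).
\]
Summing gives $U_n\le2\eta^2\sum_{t\le n}b^t\|y^t\|^2$. Let
$x_t=(\E\|e_t\|^4)^{1/2}$. From \eqref{eq:P} and
$\sum_{t\le n}b^{t-n}\le1/(\mu\eta)$ we obtain
\[
x_{n+1}\le b^{-n}|X_n|_2\le2\Gamma_1e^{-\mu\eta n}
+C\eta\big(1+\max_{t\le n}x_t\big).
\]
Once $C\eta\le1/2$, induction gives $x_t\le4\Gamma_1+1$ for all $t$.
Substituting this bound, and using $\eta T_0\ge T^{1/6}$, gives
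$x_{n+1}\le C\eta$ for $n\ge T_0$.

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
\noindent$\bullet$ \emph{Part (a).}
Write $\Delta_t=F(\w^t)-F^*$. For fixed vectors $z_k$, the
Cauchy--Schwarz inequality in each layer gives
\begin{equation}\label{eq:chi}
\E\Big\|\sum_{k,l}a_k\pi_{k,l}\Pi_lz_k\Big\|^2
\le\chi\sum_{k,l}a_k\E[\pi_{k,l}]\,\|\Pi_lz_k\|^2
=\chi\sum_ka_k\|z_k\|^2 .
\end{equation}
We use two choices of $\Theta$ in Lemma~\ref{lem:lms}.

For $\Theta=0$, condition on the cuts and split $v^t$ into its mean and
its noise. The noise contributes at most $\sigma^2$. Apply \eqref{eq:chi}
to the mean with $z_k=\nabla F_k(\w^t)$, and use
$\|z_k\|^2\le2L(F_k(\w^t)-\min F_k)$. This gives
$\E_t\|v^t\|^2\le\sigma^2+2\chi L(\Delta_t+\Lambda)$.

For the second choice, let $\Theta_{k,l}$ have the column
$\frac{2\sqrt{a_k}}p(I-P_l)\nabla F_k(\w^*)$ at the constant feature and
zeros elsewhere. Then
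$\|\Theta\|^2\le\frac{4M}{p^2}\sum_ka_k\|\nabla F_k(\w^*)\|^2
\le8ML\Lambda/p^2$, and \eqref{eq:psi} becomes
\[
v^t=\sum_{k,j,l}\frac{a_k}\tau\pi^t_{k,l}\Pi_l
\big(g^t_{k,j}-\nabla F_k(\w^*)\big).
\]
Take $z_k=\nabla F_k(\w^t)-\nabla F_k(\w^*)$. Smoothness and convexity
give $\|z_k\|^2\le2L\big(F_k(\w^t)-F_k(\w^*)
-\langle\nabla F_k(\w^*),e_t\rangle\big)$. Hence
$\E_t\|v^t\|^2\le\sigma^2+2\chi L\Delta_t$.

Using the better of the two choices in \eqref{eq:lms2}, we get
\begin{equation}\label{eq:usum}
\sum_{t\le T}\E\|u^t\|^2\le2\sigma^2T+4\chi L\sum_{t\le T}\E\Delta_t
+L\Lambda\min\{4\chi T,32M/p^2\}.
\end{equation}
We finish with the weighting of \cite{ljsb}. Put $s_t=\mu(t+\lambda)/2$,
so that $s_t^2-s_{t-1}^2\le\mu s_t$ and $s_t\ge s_0=4\chi L$. Since
$\langle e_t,\nabla F(\w^t)\rangle\ge\Delta_t+\frac\mu2\|e_t\|^2$,
\[
s_t^2\E\|e_{t+1}\|^2\le s_{t-1}^2\E\|e_t\|^2-2s_t\E\Delta_t+\E\|u^t\|^2 .
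\]
Summing and inserting \eqref{eq:usum} gives
$s_T^2\E\|e_{T+1}\|^2+\sum_{t\le T}s_t\E\Delta_t\le\Omega_T$. The first
bound follows by smoothness. The second follows from Jensen's inequality
and $\sum_{t=1}^Ts_t\ge\mu T(T+2\lambda)/4$.

\medskip\noindent$\bullet$ \emph{Part (b).}
For all $e$, we have
$\|\nabla F(\w^*+e)-He\|\le\max\{\rho,2L/r_0\}\|e\|^2$. Integrating along a
segment gives
\begin{equation}\label{eq:loss}
F(\w^*+e)-F^*\le\tfrac12\|e\|_H^2+C\|e\|^3
\le\tfrac12\big(\|e\|_H+C\|e\|^2\big)^2 .
\end{equation}
Let $n=T-T_0\ge T/2$ and $\bar e=\bar\w-\w^*$. Summing the model updates
over $T_0<t\le T$ gives
\[
H\bar e=-\frac1n\sum_t\zeta_t+\frac{e_{T_0+1}-e_{T+1}}{\eta n}
-\frac1n\sum_t\big(\nabla F(\w^t)-He_t\big).
\]
By Lemma~\ref{lem:four}, each of the last two terms has $L^2$ norm at most
$CT^{-2/3}$. The same holds for
$\|\bar e\|^2\le\frac1n\sum_t\|e_t\|^2$. Since
$\|\bar e\|_H=\|H\bar e\|_{H^{-1}}$, inequality \eqref{eq:loss} and the
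orthogonality of martingale differences imply
\begin{equation}\label{eq:root}
\sqrt{2\E[F(\bar\w)-F^*]}\le\sqrt Y+CT^{-2/3},\qquad
Y=\frac1{n^2}\sum_{t=1}^T\E\|u^t\|_{H^{-1}}^2 .
\end{equation}

Let $\cV_T$ be the supremum in the theorem, and write $C_\Theta$ for
constants of the form $C(1+\|\Theta\|^2)$. By \eqref{eq:P},
$\cV(\Theta,\w)\le C_\Theta(1+\|\w-\w^*\|^2)$. Treating the inside and the
outside of the ball of radius $T^{-1/4}$ separately, we also have
\[
\cV(\Theta,\w)\le\cV_T+C_\Theta T^{1/2}\|\w-\w^*\|^2 .
\]
Use the first bound for $t\le T_0$ and the second for $t>T_0$.
Lemma~\ref{lem:four} gives
$\sum_{t\le T}\E\cV(\Theta,\w^t)\le T\cV_T+C_\Theta T^{5/6}$. Now apply
\eqref{eq:lms2} with $A=H^{-1}$. We have
$\E_t\|v^t\|^2_{H^{-1}}=2\cV(\Theta,\w^t)$ and
$(1+2\alpha T)/\gamma\le3T^{3/4}$, so
\[
Y\le\frac{2T\cV_T+C_\Theta T^{5/6}}{n^2(1-\gamma)}
\le\frac{2\cV_T}T+\frac{C_\Theta}{T^{7/6}},
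\]
where the last step uses $\cV_T\le C_\Theta$. In particular
$Y\le C_\Theta/T$. Squaring \eqref{eq:root} completes the proof.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\noindent$\bullet$ \emph{Part (i).}
Fix $\Theta$. For each cut vector, $y-\Theta\Phi$ is a continuous function
of the $K\tau$ gradients and has linear growth. Assumption~\ref{a4} and
the bounded fourth moments therefore make $\cV(\Theta,\cdot)$ continuous
at $\w^*$.

An instance in $\cN_\nu$ has its minimizer within $\nu/\mu$ of $\w^*$. For
small $\nu$, its Hessian there is $H+\mathcal O(\nu)$, and it satisfies
Assumptions \ref{a1}--\ref{a3} with constants that are uniform over
$\cN_\nu$. Its values of $\Lambda$ and $\Gamma_1$ are uniformly bounded.
The joint density of its gradients in one round, relative to the original
instance, is at most $(1+\nu)^{K\tau}$. Theorem~\ref{thm:finite}(b) thus
gives
\[
\limsup_{T\to\infty}T\,\mathcal R_{T,\nu}(\mathrm{FedLGC})\le
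(1+\mathcal O(\nu))(1+\nu)^{K\tau}
\sup_{\|\w-\w^*\|\le2\nu/\mu}\cV(\Theta,\w).
\]
Let $\nu\to0$, take the infimum over $\Theta$, and apply
Proposition~\ref{prop}.

\medskip
For part (ii), we construct instances that differ from the given one only
near $\w^*$, so that distant queries reveal nothing. The perturbation is
switched off slowly enough that intermediate queries gain almost nothing
either. Fix a small $\epsilon>0$. The constants in $\mathcal O(\epsilon)$
depend only on the instance, the weights, $\tau$ and the $p_{k,l}$.

\medskip\noindent$\bullet$ \emph{Choosing the score.}
For $g\sim Q_{k,\w}$, write $\E_\w$ for expectation and define
\[
m^\w_{k,l}=\E_\w[g\mid P_lg],\qquad
S_k^\w=\frac{a_k}\tau\sum_{l=1}^M\frac{m^\w_{k,l-1}-m^\w_{k,l}}{p_{k,l}} .
\]
Conditioning on $P_cg$ preserves the terms with $l>c$ and annihilates the
others. By orthogonality of the terms,
\[
\E_\w[g(S_k^\w)^\top]=\frac{a_k}\tau\sum_l
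\frac{R_{k,l}(\w)-R_{k,l-1}(\w)}{p_{k,l}},\qquad
\Cov_\w\big(\E_\w[S_k^\w\mid P_cg]\big)=\frac{a_k^2}{\tau^2}\sum_{l>c}
\frac{R_{k,l}(\w)-R_{k,l-1}(\w)}{p_{k,l}^2}.
\]
Call the values of these matrices at $\w^*$, respectively, $B_k$ and
$J_{k,c}$. Then
\begin{equation}\label{eq:BJ}
B_k\succeq\frac{a_k}\tau\Sigma_k\succ0,\qquad\sum_ka_kB_k=V,\qquad
\tau\sum_k\E J_{k,c_k^t}=V .
\end{equation}

For $0\le l\le M$, choose bounded continuous functions $m_{k,l}$ with
$\E_{\w^*}\|m_{k,l}(P_lg)-m^{\w^*}_{k,l}\|^2<\epsilon^2$. The Pythagorean
identity gives
\[
\E_\w\|m_{k,l}(P_lg)-m^\w_{k,l}\|^2
=\E_\w\|g-m_{k,l}(P_lg)\|^2-\tr R_{k,l}(\w).
\]
The right side is continuous at $\w^*$ by Assumptions
\ref{a3}--\ref{a5}. It is therefore below $\epsilon^2$ on some ball
$\|\w-\w^*\|\le r$.

Define $\tilde S_k^\w$ by replacing each $m^\w_{k,l}$ in $S_k^\w$ with
$m_{k,l}(P_lg)$ and then subtracting the mean under $Q_{k,\w}$. This
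vector is centered and is bounded uniformly in $g$ and $\w$. On the ball,
it is within $\mathcal O(\epsilon)$ of $S_k^\w$ in $L^2(Q_{k,\w})$. After
decreasing $r$, we have throughout the ball
\begin{equation}\label{eq:approx}
\tilde B_k(\w):=\E_\w[g(\tilde S_k^\w)^\top]=B_k+\mathcal O(\epsilon),\qquad
\Cov_\w\big(\E_\w[\tilde S_k^\w\mid P_cg]\big)=J_{k,c}+\mathcal O(\epsilon).
\end{equation}

\medskip\noindent$\bullet$ \emph{Constructing the instances.}
Take a smooth $\omega_0:\mathbb R\to[0,1]$ that equals $1$ on
$(-\infty,-2]$, equals $0$ on $[0,\infty)$, and has $|\omega_0'|\le1$. Set
\[
\omega(\w)=\omega_0\big(\epsilon\log(\|\w-\w^*\|/r)\big),\qquad
\omega(\w^*)=1 .
\]
This function is smooth, equals $1$ near $\w^*$ and vanishes outside the
ball. It satisfies $\|\nabla\omega(\w)\|\,\|\w-\w^*\|\le\epsilon$. Let
$A_k(\w)=0$ outside the ball, and inside it let
\[
A_k(\w)=\tilde B_k(\w)^{-1}
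\big(\omega(\w)I+\nabla\omega(\w)(\w-\w^*)^\top\big)B_k
=\omega(\w)I+\mathcal O(\epsilon).
\]
For small $\theta\in\mathbb R^d$, define
\[
F_{k,\theta}(\w)=F_k(\w)+\omega(\w)\langle B_k\theta,\w-\w^*\rangle,\qquad
dQ_{k,\w,\theta}=\big(1+\langle A_k(\w)\theta,\tilde S_k^\w\rangle\big)\,
dQ_{k,\w}.
\]
The tilt is bounded and centered, so $Q_{k,\w,\theta}$ is a probability
measure. It shifts the mean by $\tilde B_k(\w)A_k(\w)\theta$, which equals
$\nabla F_{k,\theta}(\w)-\nabla F_k(\w)$. The perturbation of $F_k$ is
smooth, compactly supported and linear in $\theta$. Hence, for large $T$,
all these instances with $\|\theta\|\le T^{-1/3}$ belong to $\cN_\nu$.

\medskip\noindent$\bullet$ \emph{Bounding the information.}
Fix an admissible algorithm. Suppose that its $i$th query goes to device
$k$ at $\w$ with cut $c$. Relative to $\theta=0$, the answer has
conditional density $1+\theta^\top N_i$, where
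\[
N_i=A_k(\w)^\top\E_\w[\tilde S_k^\w\mid P_cg].
\]
The $N_i$ are uniformly bounded. Under $\theta=0$ and given the past,
$N_i$ is centered. Its second-moment matrix is at most
$J_{k,c}+\mathcal O(\epsilon)I$ wherever $\w$ lies, by \eqref{eq:approx}
and $0\le\omega\le1$.

The transcript, including the cuts and the seed, has likelihood ratio
$\mathcal L_\theta=\prod_i(1+\theta^\top N_i)$. Its score is
$\sum_iN_i/(1+\theta^\top N_i)$, a sum of martingale differences under
$\theta$. The conditional second moment of the $i$th term under $\theta$
equals the conditional mean of $N_iN_i^\top/(1+\theta^\top N_i)$ under
$\theta=0$. So for $\|\theta\|\le T^{-1/3}$ and large $T$, the Fisher
information is at most
\begin{equation}\label{eq:fisher}
(1+\epsilon)\,\tau\sum_{t\le T}\sum_k
\big(\E J_{k,c_k^t}+\mathcal O(\epsilon)I\big)
\preceq T\big(V+\mathcal O(\epsilon)I\big),
\end{equation}
where we used \eqref{eq:BJ}.

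\medskip\noindent$\bullet$ \emph{Reducing to estimation.}
Let $\mathcal B$ be a ball around $\w^*$ on which $\omega=1$ and
$\nabla^2F\succeq(1-\epsilon)H$. On $\mathcal B$, the objective
$F_\theta=\sum_ka_kF_{k,\theta}$ equals
$F+\langle V\theta,\w-\w^*\rangle$. For small $\theta$, its minimizer
$\w_\theta$ lies in $\mathcal B$ and solves
$\nabla F(\w_\theta)=-V\theta$. Thus
\begin{equation}\label{eq:shift}
\w_\theta=\w^*-H^{-1}V\theta+\mathcal O(\|\theta\|^2).
\end{equation}
Put $\tilde\w=\hat\w$ if $\hat\w\in\mathcal B$, and $\tilde\w=\w^*$
otherwise. For large $T$ and $\|\theta\|\le T^{-1/3}$,
\begin{equation}\label{eq:reduce}
F_\theta(\hat\w)-F_\theta(\w_\theta)\ge
\frac{1-\epsilon}2\|\tilde\w-\w_\theta\|_H^2 .
\end{equation}
Inside $\mathcal B$, this follows from the Hessian bound. Outside
$\mathcal B$, strong convexity bounds the left side below by a positive
constant, while the right side tends to zero.

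\medskip\noindent$\bullet$ \emph{Applying the van Trees argument.}
Take a smooth density supported in the unit ball with finite Fisher
information, and rescale it to radius $T^{-1/3}$. Draw $\theta$ from the
resulting density $q$, whose information is $\mathcal O(T^{2/3})$. Let
\[
Z=\nabla_\theta\log\big(q(\theta)\mathcal L_\theta\big),\qquad
\hat\theta=-V^{-1}H(\tilde\w-\w^*).
\]
The estimator $\hat\theta$ is bounded, and integration by parts in
$\theta$ gives $\E[(\hat\theta-\theta)Z^\top]=I$. The prior score and the
transcript score are uncorrelated. By \eqref{eq:fisher},
$\E ZZ^\top\preceq T(V+\mathcal O(\epsilon)I)$ for large $T$. The matrix
Cauchy--Schwarz inequality gives
\[
\E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq(\E ZZ^\top)^{-1}
\succeq\frac1T\big(V+\mathcal O(\epsilon)I\big)^{-1}.
\]
By \eqref{eq:shift},
$\tilde\w-\w_\theta=-H^{-1}V(\hat\theta-\theta)+\mathcal O(T^{-2/3})$, and
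the last term is $o(T^{-1/2})$. The supremum over $\cN_\nu$ is at least
the average over $q$, and none of our estimates depends on the algorithm.
Hence \eqref{eq:reduce} and Minkowski's inequality yield
\[
\liminf_{T\to\infty}\inf_{\mathcal A}T\,\mathcal R_{T,\nu}(\mathcal A)\ge
\frac{1-\epsilon}2\tr\Big(VH^{-1}V\big(V+\mathcal O(\epsilon)I\big)^{-1}\Big).
\]
As $\epsilon\to0$, the right side tends to $\cV^*$.

\section{Proof of Corollary \ref{cor:block}}\label{app:block}
Let $\ell=\lceil T^{1/8}\rceil$ and $T'=\lfloor T/\ell\rfloor$. The block
version keeps the model fixed during each block. At the end of block $i$,
it computes \eqref{eq:stats} for each round, with $\hat p^i_{k,l}$ in
place of $p_{k,l}$ and $\sqrt{a_k/(4M)}$ in place of $p\sqrt{a_k/2}$. It
averages these statistics over the block and makes one update, using
\eqref{eq:sched} with horizon $T'$. A block with some $\hat p^i_{k,l}=0$ is
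skipped. For large $T$, all $\hat p^i_{k,l}$ are at least $p/2$, so no
block is skipped.

Each $\pi_{k,l}$ now averages to exactly one over a block. The averaged
statistics therefore have means $\nabla F$ and $0$. Each $\Phi_{k,l}$ is
$\sqrt{a_k/(4M)}$ times a difference of two averages of features, so
$\|\Phi\|\le1$. The fourth-moment bound holds as before, and thus
\eqref{eq:P} holds. The proofs of the two lemmas and of
Theorem~\ref{thm:finite}(b) use the statistics only through \eqref{eq:P}
and the function $\cV$. They apply with horizon $T'$ and with $\cV$
replaced by $\max_i\cV^i$, where $\cV^i$ is the corresponding second
moment in block $i$.

The remainder is of order $(T')^{-7/6}=\mathcal O(T^{-49/48})=o(1/T)$. Let
$\hat q^i_{k,c}$ be the fraction of rounds in block $i$ with $c_k^t=c$. By
independence of the mini-batches,
\[
2\ell\,\cV^i(\Theta,\w)=\ell\|\nabla F(\w)\|_{H^{-1}}^2
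+\frac1\tau\sum_{k,c}a_k^2\hat q^i_{k,c}
\tr\big(H^{-1}\Cov_\w\Psi_k(c,g)\big),
\]
where $\Psi_k$ is formed with the $\hat p^i_{k,l}$. On the ball of radius
$(T')^{-1/4}$, the first term is $\mathcal O(\ell/\sqrt{T'})=o(1)$. The
second converges, uniformly in $i$, to its value at $\w^*$ and the
limiting frequencies. In the i.i.d.\ model with the same predictors
$h_{k,l}$, this value is the expected conditional variance of
\eqref{eq:psi} given the cuts, measured in the $H^{-1}$ norm. It is at
most the second moment, which by Proposition~\ref{prop} can be made
smaller than any number above $2\cV^*$.

Since $T/(\ell T')\to1$, the upper bound follows. It is uniform over
$\cN_\nu$ as in Appendix~\ref{app:main}, because a density bounded by
$1+\nu$ multiplies a variance by at most $1+\nu$. For the lower bound, the
cuts enter only through \eqref{eq:fisher}. That bound remains valid
because $\frac\tau T\sum_{t\le T}\sum_kJ_{k,c_k^t}\to V$.

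\end{document}
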